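\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Variational Inequalities with Relatively Strongly Monotone Operators beyond Prox-functions: the Price of Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Variational Inequalities beyond Prox-functions}
\institute{}
\maketitle

\begin{abstract}
This paper studies variational inequalities on compact convex sets whose operator is $L$-smooth and $\mu$-strongly monotone relative to a monotone \emph{reference operator}, which need not be the gradient of a prox-function. The departure from a gradient is measured by one number, the asymmetry $\alpha$. We first show that a reference operator of arbitrarily small asymmetry may be arbitrarily badly conditioned relative to every prox-function. We then propose a mirror descent with long memory, each step of which solves one auxiliary problem for the reference operator. Given $L,\mu$ and $\alpha>0$, it converges linearly without restarts and needs $O_\alpha(\kappa^{1+O(\alpha)})$ steps per digit of accuracy in any dimension, where $\kappa=L/\mu$. Finally, the exponent must grow linearly in $\alpha$. For large $\alpha$ and $\kappa\geqslant\alpha^4$, the optimal dimension-free number of operator calls per digit is $\kappa^{\Theta(\alpha)}$, even for randomized methods that know the reference operator completely. Without a bound on the asymmetry it is at least $\exp(\Omega(\kappa^{1/3}))$.
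\end{abstract}

\section*{Introduction}

Let $X\subset\mathbb R^n$ be convex and compact, and let $g:X\to\mathbb R^n$ be continuous and monotone. We look for $x_*\in X$ such that
\begin{equation}\label{VI}
\ip{g(x_*)}{x_*-x}\leqslant0\quad\forall x\in X.
\end{equation}
Let $V$ be the Bregman divergence of a convex prox-function $d$, and suppose that
\begin{gather}
\ip{g(y)-g(z)}{x-z}\leqslant LV(x,z)+LV(z,y),\label{three}\\
\ip{g(x)-g(y)}{x-y}\geqslant\mu V(x,y)+\mu V(y,x)\label{oldmon}
\end{gather}
on $X$. These conditions \cite{CST,Inex} carry relative smoothness and relative strong convexity \cite{BBT,LFN} over to operators. Under them, variants of Mirror Prox \cite{Nem} solve \eqref{VI} in $O(\kappa\ln(1/\varepsilon))$ iterations, $\kappa=L/\mu$. This was shown by Cohen, Sidford and Tian \cite{CST}, and by Ablaev, Titov, Stonyakin, Alkousa and Gasnikov \cite{Source} for adaptive methods without restarts.

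In minimization, any tractable convex model of the objective can serve as $d$, for instance the loss on a subsample of the data \cite{Hendrikx}. But a tractable model of a saddle point problem is another saddle point problem, and its operator $h$ is not a gradient. This raises two questions. Can such an $h$ be replaced by a prox-function, at least when it is nearly a gradient? If not, does the condition number relative to $h$ still control the complexity of \eqref{VI}?

To state the answers, fix a continuous monotone \emph{reference operator} $h:X\to\mathbb R^n$ and put
\begin{gather*}
\rho(x,y)=\ip{h(x)-h(y)}{x-y},\qquad \rho(x,y,z)=\rho(x,y)+\rho(y,z)+\rho(z,x),\\
\Phi(x,y)=\int_0^1\ip{h(x+t(y-x))}{y-x}\,dt,\\
\Gamma(x,y,z)=\Phi(x,y)+\Phi(y,z)+\Phi(z,x).
\end{gather*}
Thus $\Gamma$ is the circulation of $h$ around a triangle. We say that $h$ has \emph{asymmetry at most $\alpha$} if
\begin{equation}\label{asym}
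|\Gamma(x,y,z)|\leqslant\alpha\,\rho(x,y,z)\quad\forall x,y,z\in X.
\end{equation}
Gradients have asymmetry $0$. We call $g$ \emph{$L$-smooth and $\mu$-strongly monotone relative to $h$}, with $L\geqslant\mu>0$, if for all $x,y,z\in X$
\begin{gather}
|\ip{g(x)-g(y)}{x-z}|\leqslant L\rho(x,y,z),\label{smooth}\\
\ip{g(x)-g(y)}{x-y}\geqslant\mu\rho(x,y).\label{mon}
\end{gather}
For $h=\nabla d$ these conditions follow from \eqref{three} and \eqref{oldmon}.

The closest earlier work is that of Vyas and Bullins \cite{VB}. They define smoothness and strong monotonicity relative to an operator, replace the Bregman divergence by a line integral, and analyse a Mirror Prox method in these terms. Auxiliary operators that are not gradients also occur in the scheme of Dafermos \cite{Daf} and in warped resolvents \cite{BC,Gis}, where the analysis rests on conditions in a fixed norm. We know of no earlier dimension-free linear rate to the exact solution under \eqref{asym}--\eqref{mon}, and of no lower bound that separates reference operators from prox-functions.

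There are three main sections. Sect.~\ref{sec:prox} compares bounded asymmetry with the existence of a prox-function. Sect.~\ref{sec:alg} presents the method and its analysis, and Sect.~\ref{sec:low} gives the lower bounds. The contributions are the following.
\begin{itemize}
\item Bounded asymmetry is necessary for an operator to satisfy \eqref{three} and \eqref{oldmon} with some prox-function. It gives no bound on the best $L/\mu$, even when $\alpha$ is arbitrarily small and $n=2$ (Theorem~\ref{th:prox}).
\item Under \eqref{asym}--\eqref{mon} with known constants and $\alpha>0$, the last iterate of a method without restarts converges linearly. It needs $O_\alpha(\kappa^{1+C\alpha})$ steps per digit, where $C$ is an absolute constant (Theorem~\ref{th:up}). A step uses one value of $g$ and one auxiliary problem for $h$.
\item For large $\alpha$ and $\kappa\geqslant2\alpha^3$, in high dimension, every randomized method needs $(\kappa/\alpha^3)^{\Omega(\alpha)}$ values of $g$ per digit, even if $h$ is known. So no bound polynomial in $\kappa$ holds for all monotone reference operators (Theorem~\ref{th:low} and Corollary~\ref{cor}).
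\end{itemize}

Some notation is used throughout. The letters $c,C$ denote positive absolute constants that may change from line to line, and $|\cdot|$ is the Euclidean norm. As in \cite{VB}, we extend the Bregman divergence by
\[
V(y,x)=\Phi(x,y)-\ip{h(x)}{y-x}\geqslant0,\qquad V(x,y)+V(y,x)=\rho(x,y).
\]
A subscript, as in $\rho_g$, means that $h$ is replaced by another operator. Expanding the definitions gives
\begin{equation}\label{ident}
\ip{h(y)-h(x)}{x-z}=V(z,y)-V(z,x)-V(x,y)+\Gamma(y,x,z).
\end{equation}
Hence
\begin{equation}\label{compare}
\bigl|\,|\ip{h(x)-h(y)}{x-z}|-|\Gamma(x,y,z)|\,\bigr|\leqslant\rho(x,y,z).
\end{equation}

\section{Operators of Bounded Asymmetry and the Existence of a Prox-function}\label{sec:prox}

Condition \eqref{asym} is a form of angle-boundedness. Br\'ezis and Browder \cite{BB} call $h$ angle-bounded if $\ip{h(y)-h(x)}{x-z}\leqslant\sigma\rho(y,z)$ for some $\sigma$ and all $x,y,z$. By \eqref{ident} and the antisymmetry of $\Gamma$, this implies \eqref{asym} with $\alpha=\max\{1,\sigma\}$.

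Condition \eqref{smooth} follows from \eqref{three} for monotone $g$, also with the extended $V$. Indeed, \eqref{three} bounds $\ip{g(x)-g(y)}{x-z}$ from above, and it also bounds the right side of $-\ip{g(x)-g(y)}{x-z}\leqslant\ip{g(y)-g(x)}{y-z}$.

Both conditions can also be checked on Jacobians.

\begin{lemma}\label{lem:jac}
Let $h$ and $F$ be locally Lipschitz on an open convex neighbourhood of $X$, with $h$ monotone there. Suppose that for almost all $x$ in this neighbourhood and all $u,v$
\begin{equation}\label{jac}
|\ip{\nabla F(x)u}{v}|\leqslant M\bigl(\ip{\nabla h(x)u}{u}+\ip{\nabla h(x)v}{v}\bigr).
\end{equation}
Then $F$ satisfies \eqref{smooth} with $L=CM$. If $F=h$, then $h$ has asymmetry at most $1+CM$.
\end{lemma}

\begin{proof}
Mollification preserves \eqref{jac}, so we may assume that $h$ and $F$ are smooth. Pull both back, as differential forms, by the affine map that sends $e_0=(0,0)$, $e_1=(1,0)$, $e_2=(0,1)$ to $x,y,z$. It suffices to prove $|F(e_0)-F(e_1)|\leqslant CMr$ in the plane, where $r=\rho(e_0,e_1,e_2)$.

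Adding to $h$ an affine map with skew-symmetric linear part changes neither $\rho$ nor the right side of \eqref{jac}. So assume $h(e_0)=0$ and $h_2(e_1)=0$. Then
\[
h_1(e_1)=\rho(e_0,e_1),\quad h_2(e_2)=\rho(e_0,e_2),\quad h_1(e_2)=h_1(e_1)+h_2(e_2)-\rho(e_1,e_2),
\]
and therefore $|h(e_j)|\leqslant2r$.

Let $Q=[1/4,1/3]^2$. For $p\in Q$, monotonicity gives $\ip{h(p)}{e_j-p}\leqslant Cr$ for $j=0,1,2$. Since $Q$ lies in the interior of the triangle, $|h(p)|\leqslant Cr$. Hence $\rho(p,e_j)\leqslant Cr$ and $\int_Q(\partial_1h_1+\partial_2h_2)\leqslant Cr$. By \eqref{jac}, $\int_Q|\nabla F|\leqslant CMr$. The Poincar\'e inequality then gives $\int_Q|F-\bar F|\leqslant CMr$, where $\bar F$ is the mean of $F$ on $Q$.

Integrating \eqref{jac} with $u=v$ along a segment gives $|\ip{F(e_j)-F(p)}{e_j-p}|\leqslant2M\rho(p,e_j)$. Thus
\[
\int_Q|\ip{F(e_j)-\bar F}{e_j-p}|\,dp\leqslant CMr.
\]
The left side is a fixed norm of the vector $F(e_j)-\bar F$, which proves the first claim. The second follows from \eqref{compare}.\qed
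\end{proof}

The next theorem answers the first question of the Introduction.

\begin{theorem}\label{th:prox}
\textup{(a)} If $g$ satisfies \eqref{three} and \eqref{oldmon} for some prox-function, then $g$ has asymmetry at most $1+L/\mu$.

\textup{(b)} Let $0<\gamma\leqslant1/2$, $R>1$ and $X=[-1,1]\times[1/R,1]$. Let $h=(\partial_1f,-\partial_2f)$ for the convex-concave function $f=x_1^2x_2^\gamma$. Then $h$ has asymmetry at most $7\sqrt\gamma$. If a differentiable convex $d$ satisfies $\mu\rho_{\nabla d}\leqslant\rho_h\leqslant L\rho_{\nabla d}$, in particular if $h$ satisfies \eqref{three} and \eqref{oldmon} for $d$, then
\[
L/\mu\geqslant\tfrac12R^{\gamma(1-\gamma)}.
\]
\end{theorem}

\begin{proof}
(a) Combine \eqref{smooth} for $h=\nabla d$, the inequality $\rho_{\nabla d}\leqslant\rho_g/\mu$, and \eqref{compare} for $g$.

(b) The symmetric part of $\nabla h$ is $\operatorname{diag}\bigl(2x_2^\gamma,\ \gamma(1-\gamma)x_1^2x_2^{\gamma-2}\bigr)$, and the curl of $h$ is $-4\gamma x_1x_2^{\gamma-1}$. Take a triangle in $X$ with horizontal extent $W$ and largest second coordinate $H$. Let $\rho_e$ be the value of $\rho$ at the ends of an edge $e$, and put $r=\sum_e\rho_e$.

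The mean of $2x_2^\gamma$ on each edge from the top vertex is at least $H^\gamma$. Hence $WH^{\gamma/2}\leqslant\sqrt{2r}$. We apply Green's formula, the convexity of $|x_1|$ on horizontal sections, and the Cauchy--Schwarz inequality:
\[
|\Gamma|\leqslant2\gamma W\sum_e\int_e|x_1|x_2^{\gamma-1}|dx_2|
\leqslant2\gamma WH^{\gamma/2}\sum_e\sqrt{\frac{\rho_e}{\gamma(1-\gamma)}}\leqslant7\sqrt\gamma\,r.
\]

Now let $d$ be as stated. Since $\rho_h=0$ on the line $x_1=0$, the function $d(0,\cdot)$ is affine. So $D(t)=d(1,t)+d(-1,t)-2d(0,t)$ is convex. On horizontal lines both $f-\mu d$ and $Ld-f$ are convex, which gives $2t^\gamma/L\leqslant D(t)\leqslant2t^\gamma/\mu$. By convexity, $D(t)\leqslant D(1/R)+tD(1)$. At $t=R^{-\gamma}$ this yields $R^{-\gamma^2}/L\leqslant2R^{-\gamma}/\mu$.\qed
\end{proof}

\begin{remark}
Conditions \eqref{smooth} and \eqref{mon} imply $\mu\rho\leqslant\rho_g\leqslant2L\rho$. So every $g$ with condition number $\kappa$ relative to the operator in (b) has condition number at least $R^{\gamma(1-\gamma)}/(4\kappa)$ relative to every prox-function. The rate obtained in the next section does not depend on $R$.
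\end{remark}

\section{Mirror Descent with Long Memory for Variational Inequalities with Relatively Strongly Monotone Operators}\label{sec:alg}

The usual analysis telescopes $V(x_*,x_k)$ by means of \eqref{ident}. When $h$ is not a gradient, every step adds a circulation term, and for $\alpha\gg1/\kappa$ its bound exceeds the gain from strong monotonicity. We therefore take each step from an average of all past values of $h$, with weights that decay like a power of the lag. They are the Gr\"unwald--Letnikov weights of a fractional difference \cite{Lubich}, with an exponential cutoff.

Let $C_0,C_1$ be sufficiently large absolute constants, fixed in the proof of Lemma~\ref{lem:coer}. For $\alpha>0$ put
\begin{equation}\label{par}
\beta=\frac1{1+C_0\alpha},\qquad b=\frac{1-\beta}4,\qquad\Lambda=\frac{C_1L}{b^2},\qquad\theta=1-\Bigl(\frac\mu\Lambda\Bigr)^{1/\beta}.
\end{equation}
Define $p_\ell$ by $(1-\zeta)^\beta=1-\sum_{\ell\geqslant1}p_\ell\zeta^\ell$. Then
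\begin{equation}\label{pl}
0<p_\ell=\frac\beta\ell\prod_{j=1}^{\ell-1}\Bigl(1-\frac\beta j\Bigr)\leqslant\beta\ell^{-1-\beta},\qquad\Lambda\sum_{\ell\geqslant1}p_\ell\theta^\ell=\Lambda-\mu.
\end{equation}

\begin{algorithm}[htp]
\caption{Mirror descent with long memory.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0\in X$, the operator $h$, the numbers $L\geqslant\mu>0$ and $\alpha>0$.
\STATE Compute the parameters \eqref{par} and set $x_k=x_0$ for $k<0$.
\FOR{$k=1,\dots,N$}
\STATE Form the average $\xi_k=\frac\Lambda{\Lambda-\mu}\sum_{\ell\geqslant1}p_\ell\theta^\ell h(x_{k-\ell})$.
\STATE Find $x_k\in X$ such that
\begin{equation}\label{step}
\ip{g(x_{k-1})+(\Lambda-\mu)(h(x_k)-\xi_k)}{x_k-x}\leqslant0\quad\forall x\in X.
\end{equation}
\ENDFOR
\ENSURE $x_N$.
\end{algorithmic}
\end{algorithm}

Problem \eqref{step} is a variational inequality for $h$ plus a constant vector. It has a solution because $X$ is compact and $h$ is continuous, and any solution may be used. For $h=\nabla d$ it is an ordinary prox step.

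\begin{theorem}\label{th:up}
Let $X$ be convex and compact, and let $g,h$ be continuous monotone operators satisfying \eqref{asym}--\eqref{mon} with $\alpha>0$. Put $\Delta=\max_{x\in X}\ip{g(x_0)}{x_0-x}$. Then for every $N\geqslant1$ Algorithm~\ref{alg} gives
\begin{equation}\label{rate}
V(x_*,x_N)\leqslant\rho(x_N,x_*)\leqslant\frac{C\Delta}{\mu\lambda^2}\,e^{-\lambda N},\qquad
\lambda=c\,b^3\Bigl(\frac{b^2}{C_1\kappa}\Bigr)^{1+2C_0\alpha}.
\end{equation}
\end{theorem}

The proof tests \eqref{step} at $x_*$ and at all other iterates, past and future, with weights that are symmetric in the lag. This is the multiplier idea of Zames and Falb \cite{ZF}, which was applied to optimization methods in \cite{LRP}. Here both operators are nonlinear, so there is no frequency-domain criterion, and the circulations have to be estimated directly.

Put $\tau=-\ln\theta$. Since $\theta\geqslant1/2$, we have $1-\theta\leqslant\tau\leqslant\min\{1,2(1-\theta)\}$. We use the weights
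\[
w_n=n^{-1-2b}(\tau+1/n)^\beta=n^{-2+2b}(1+n\tau)^\beta\quad(n\geqslant1)
\]
and $\omega_n=(1+|n|)^{-1-2b}$ for $n\in\mathbb Z$.

\begin{lemma}\label{lem:add}
Let $A(n)$ and $S(n)\geqslant0$, $n\geqslant1$, be bounded sequences with
\[
|A(n)+A(m)-A(n+m)|\leqslant S(n)+S(m)+S(n+m)\quad\forall n,m\geqslant1.
\]
Put $W=\sum_nw_nS(n)$. Then $|A(1)|\leqslant6W$ and $\sum_nw_n|A(n)|\leqslant4W/b$.
\end{lemma}

\begin{proof}
Let $U_j=\frac2{j(j+1)}\sum_{n\leqslant j}A(n)$, so that $U_j\to0$. Put $\epsilon_1=0$ and, for $j\geqslant2$,
\[
\epsilon_j=jU_{j-1}-A(j)=\frac1{j-1}\sum_{n<j}\bigl(A(n)+A(j-n)-A(j)\bigr).
\]
Then $U_{j-1}-U_j=2\epsilon_j/(j(j+1))$, and hence
\begin{equation}\label{rep}
A(n)=-\epsilon_n+2n\sum_{j\geqslant n}\frac{\epsilon_j}{j(j+1)},\qquad n\geqslant1.
\end{equation}
By assumption, $|\epsilon_j|\leqslant S(j)+\frac2{j-1}\sum_{n<j}S(n)$. The sequence $nw_n$ decreases, so $\sum_{j>n}w_j/(j-1)\leqslant w_n$. Therefore $\sum_jw_j|\epsilon_j|\leqslant3W$.

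The first claim follows from \eqref{rep} and $w_j\geqslant j^{-2}$. The second expression for $w_n$ gives $\sum_{n\leqslant j}nw_n\leqslant j^2w_j/(2b)$. So \eqref{rep} yields $\sum_nw_n|A(n)|\leqslant3(1+1/b)W\leqslant4W/b$.\qed
\end{proof}

On the unit circle define
\[
M(\zeta)=(1-\zeta)^b(1-1/\zeta)^b,\qquad\varphi(\zeta)=(1-\theta\zeta)^\beta M(\zeta).
\]
Both functions have absolutely convergent Fourier series and vanish at $\zeta=1$. So we can write $M=\sum_{n\ne0}m_n(1-\zeta^n)$ and $\varphi=\sum_{n\ne0}q_n(1-\zeta^n)$.

\begin{lemma}\label{lem:coef}
There is an absolute constant $c_1\in(0,1]$ such that for $n\geqslant1$:
\begin{enumerate}
\item[\textup{(i)}] $0<m_n=m_{-n}\leqslant Cb\,n^{-1-2b}$ and $|m_n-m_{n+1}|\leqslant Cn^{-2}$;
\item[\textup{(ii)}] $q_n\geqslant c_1bw_n$ and $q_{-n}\geqslant c_1bw_n$;
\item[\textup{(iii)}] $|q_1-q_{-1}|\leqslant C\beta$, and $|q_n-q_{-n}|\leqslant C\beta bw_n$ if $n\geqslant2$.
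\end{enumerate}
\end{lemma}

\begin{proof}
The functions $M(\zeta)$, $\varphi(\zeta)$ and $\varphi(1/\zeta)$ extend analytically to $\{|\zeta|>1\}\setminus[1,\infty)$. They grow at most like $|\zeta|^{\beta+b}$, and $\beta+b<1$. Move the contour in the formula for the $n$th coefficient onto the cut, and substitute $\zeta=e^s$. This gives
\[
m_n=\int_0^\infty d\nu_n,\qquad q_n=\int_0^\infty a(s)Y_+^\beta\,d\nu_n,\qquad q_{-n}=\int_0^\infty Y_-^\beta\,d\nu_n,
\]
where
\[
d\nu_n=\frac{\sin\pi b}\pi\Bigl(2\sinh\frac s2\Bigr)^{2b}e^{-ns}ds,\qquad Y_+=|e^{s-\tau}-1|,\qquad Y_-=1-e^{-s-\tau}.
\]
Here $a(s)=1$ for $s<\tau$, and for $s>\tau$
\[
a(s)=\frac{\sin\pi(b+\beta)}{\sin\pi b}=\frac{\sin3\pi b}{\sin\pi b}=1+2\sin\frac{\pi\beta}2.
\]
Claim (i) follows from $2\sinh(s/2)\leqslant se^{s/2}$ and $1-e^{-s}\leqslant s$.

For (ii), use $a\geqslant1$, $2\sinh(s/2)\geqslant s$ and $Y_\pm\geqslant1-e^{-|s-\tau|}$. Integrate over $[8/n,9/n]$ if $\tau\leqslant4/n$, and over $[1/n,2/n]$ otherwise. On the chosen interval $|s-\tau|\geqslant\frac25(\tau+1/n)$, so $Y_\pm\geqslant c(\tau+1/n)$. This gives (ii).

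The number $q_{-1}-q_1$ is a Fourier coefficient of $2i\operatorname{Im}\varphi$, and $|\operatorname{Im}\varphi|\leqslant2\sin(\pi\beta/2)$. This proves (iii) for $n=1$. For $n\geqslant2$, note that
\[
|s-\tau|e^{-s-1}\leqslant Y_\pm\leqslant(s+\tau)e^s,\qquad\ln\frac{s+\tau}{|s-\tau|}\leqslant\sqrt{\frac{2s}{|s-\tau|}}.
\]
The mean value theorem for $t\mapsto e^{\beta t}$, together with $a\leqslant1+\pi\beta$, gives
\[
|aY_+^\beta-Y_-^\beta|\leqslant C\beta(s+\tau)^\beta e^{\beta s}\Bigl(1+s+\sqrt{s/|s-\tau|}\Bigr).
\]
Substitute $s=t/n$, and use $s+\tau\leqslant(1+t)(\tau+1/n)$ and $n-\beta-b\geqslant n/2$. We obtain
\[
|q_n-q_{-n}|\leqslant C\beta bw_n\int_0^\infty(1+t)\Bigl(1+t+\sqrt{t/|t-n\tau|}\Bigr)e^{-t/2}dt.
\]
The integral is bounded uniformly in $n\tau$.\qed
\end{proof}

For the rest of this section, translate so that $x_*=0$, and subtract a constant from $h$ so that $h(0)=0$. This affects neither the assumptions nor the method. Put $\hat g=g-g(0)$ and $\eta=c_1b\tau^{2b}/4$. For a sequence $y=(y_k)_{k\in\mathbb Z}$ in $X$ define
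\begin{align*}
r_k(y)&=\Lambda\Bigl(h(y_k)-\sum_{\ell\geqslant1}p_\ell\theta^\ell h(y_{k-\ell})\Bigr)-\hat g(y_k)+\hat g(y_{k-1}),\\
(\mathcal My)_k&=\eta y_k+\sum_{n\ne0}m_n(y_k-y_{k-n}).
\end{align*}
By Lemma~\ref{lem:coef}(i), $\eta+\sum_nm_n\leqslant C$.

\begin{lemma}\label{lem:coer}
If only finitely many $y_k$ are nonzero, then
\[
\sum_k\ip{r_k(y)}{(\mathcal My)_k}\geqslant c\,b\mu\tau^{2b}\Bigl(\sum_k\rho(y_k,0)+\sum_{i<j}\omega_{j-i}\,\rho(y_i,y_j)\Bigr).
\]
\end{lemma}

\begin{proof}
Put $S(n)=\sum_k\rho(y_{k-n},y_k)$, $S_*=\sum_k\rho(y_k,0)$ and $W=\sum_{n\geqslant1}w_nS(n)$. For $F\in\{h,\hat g\}$ let $R_F(n)=\sum_k\ip{F(y_{k-n})}{y_k}$. For a series $\sum a_n\zeta^n$ write $B_F[\sum a_n\zeta^n]=\sum a_nR_F(n)$. Since $m_n=m_{-n}$, the sum to be estimated equals
\begin{equation}\label{split}
\Lambda B_h[\varphi]+\Lambda\eta B_h[(1-\theta\zeta)^\beta]-B_{\hat g}[(1-\zeta)(M+\eta)].
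\end{equation}

\emph{First term.} Let $D(n)=\sum_kV(y_k,y_{k-n})$ and $K(n)=\sum_k\Phi(y_{k-n},y_k)$. Then $D\geqslant0$, $D(n)+D(-n)=S(n)$, and $K$ is odd and bounded. The definition of $V$ gives
\[
R_h(0)-R_h(n)=D(n)-K(n).
\]
Moreover,
\[
K(n)+K(m)-K(n+m)=\sum_k\Gamma(y_{k-n-m},y_{k-m},y_k).
\]
So by \eqref{asym}, Lemma~\ref{lem:add} applies to $K/\alpha$. Together with Lemma~\ref{lem:coef} it gives
\begin{align*}
B_h[\varphi]&=\sum_{n\ne0}q_n(D(n)-K(n))\\
&\geqslant c_1bW-\sum_{n\geqslant1}|q_n-q_{-n}|\,|K(n)|\geqslant(c_1b-C\alpha\beta)W.
\end{align*}
By \eqref{par}, $\alpha\beta=4b/C_0$. Fix $C_0\geqslant16$ so large that $B_h[\varphi]\geqslant c_1bW/2$.

\emph{Second term.} By \eqref{pl}, $p_\ell\theta^\ell\leqslant\beta w_\ell\,\ell^{2b}e^{-\tau\ell}\leqslant\beta\tau^{-2b}w_\ell$. Lemma~\ref{lem:add} and $4\alpha\beta/b\leqslant1$ give
\[
B_h[(1-\theta\zeta)^\beta]=(1-\theta)^\beta S_*+\sum_{\ell\geqslant1}p_\ell\theta^\ell(D(\ell)-K(\ell))\geqslant\frac\mu\Lambda S_*-\tau^{-2b}W.
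\]

\emph{Third term.} Let $A(n)=R_{\hat g}(0)-R_{\hat g}(n)$. For all integers $n,m$,
\[
A(n)+A(m)-A(n+m)=\sum_k\ip{g(y_k)-g(y_{k-n})}{y_k-y_{k+m}}.
\]
By \eqref{smooth}, Lemma~\ref{lem:add} applies to $A(n)/L$ and to $A(-n)/L$. The coefficients of $(1-\zeta)(M+\eta)$ sum to zero. By Lemma~\ref{lem:coef}(i), the $n$th has absolute value at most $Cn^{-2}\leqslant Cw_{|n|}$ for $n\ne0$. So the third term has absolute value at most $CLW/b$.

Fix $C_1\geqslant1$ so large that $CL/b\leqslant c_1b\Lambda/8$. Then \eqref{split} is at least $c_1b\Lambda W/8+\eta\mu S_*$. It remains to note that $\Lambda w_n\geqslant\Lambda\tau^\beta\omega_n\geqslant\mu\omega_n$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:up}]
Let the method run forever, and write $x=(x_k)_{k\in\mathbb Z}$. The operator $G=g-\mu h$ is monotone by \eqref{mon}. For $k\geqslant1$, \eqref{step} reads $\ip{G(x_k)+r_k(x)}{x_k-u}\leqslant0$ for all $u\in X$. For $k\leqslant0$ we have $G(x_k)+r_k(x)=g(x_0)$, so the same expression is at most $\Delta$.

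\emph{Truncation.} Let $I$ be a finite interval of integers with indicator $\chi$, and put $y_k=\chi_kx_k\in X$. Using \eqref{VI} for $k\notin I$, we get
\[
\ip{G(y_k)+\chi_kr_k(x)}{y_k-u}\leqslant\Delta\,\chi_k\mathbf 1_{k\leqslant0}\qquad\forall k\in\mathbb Z,\ u\in X.
\]
Take $u=0$ with weight $\eta$ and $u=y_{k-n}$ with weight $m_n$, and sum over $k$ and $n$. The terms with $G$ add up to
\[
\eta\sum_k\ip{G(y_k)}{y_k}+\sum_{n\geqslant1}m_n\sum_k\ip{G(y_k)-G(y_{k-n})}{y_k-y_{k-n}},
\]
which is nonnegative by monotonicity and \eqref{VI}. Therefore
\begin{equation}\label{trunc}
\sum_k\ip{r_k(y)}{(\mathcal My)_k}\leqslant C\Delta\sum_{k\leqslant0}\chi_k+J,
\end{equation}
where $J=\sum_k\ip{r_k(y)-\chi_kr_k(x)}{(\mathcal My)_k}$. Here
\[
r_k(y)-\chi_kr_k(x)=\Lambda\sum_{\ell\geqslant1}p_\ell\theta^\ell(\chi_k-\chi_{k-\ell})h(x_{k-\ell})-(\chi_k-\chi_{k-1})\hat g(x_{k-1}).
\]
Write $\rho_{ij}=\rho(0,x_i,x_j)$. By \eqref{asym}, \eqref{compare} and \eqref{smooth},
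\[
|\ip{h(x_i)}{x_j}|\leqslant(1+\alpha)\rho_{ij},\qquad|\ip{\hat g(x_i)}{x_j}|\leqslant L\rho_{ij}.
\]
The coefficient of $y_j$ in $(\mathcal My)_k$ is at most $C\omega_{j-k}$ in absolute value. Since $(1+\alpha)\beta\leqslant1$ and $L\leqslant\Lambda$, we obtain
\begin{equation}\label{J}
|J|\leqslant C\Lambda\sum_{i,j}\rho_{ij}\sum_{\ell\geqslant1}\ell^{-1-\beta}e^{-\tau\ell}\,\omega_{j-i-\ell}\,|\chi_{i+\ell}-\chi_i|\chi_j.
\end{equation}

\emph{Averaging over the interval.} Let $0<\lambda\leqslant\tau/2$. Take $I=[N-t_1,N+t_2]$, where $t_1,t_2$ are independent random integers with $\mathbb P(t_i\geqslant t)=e^{-\lambda t}$ for $t=0,1,\dots$. A finite set $A$ then lies in $I$ with probability $\exp(-\lambda\operatorname{diam}(A\cup\{N\}))$. With $P_{ij}=\mathbb P(i,j\in I)$, it follows that
\[
\mathbb E\,|\chi_{i+\ell}-\chi_i|\chi_j\leqslant(1+e^{\lambda\ell}-2e^{-\lambda\ell})P_{ij}\leqslant3\lambda\ell e^{\lambda\ell}P_{ij}.
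\]
Put
\[
\mathcal E=\sum_iP_{ii}\,\rho(x_i,0)+\sum_{i<j}P_{ij}\,\omega_{j-i}\,\rho(x_i,x_j).
\]
This is finite because $X$ is compact, and $\mathcal E\geqslant\rho(x_N,0)$. We have $P_{ij}\leqslant\min\{P_{ii},P_{jj}\}$ and
\[
\ell^{-\beta}e^{-\tau\ell/2}\leqslant C\tau^{-6b}\omega_\ell,\qquad\sum_n\omega_n\leqslant\frac Cb,\qquad\sum_\ell\omega_\ell\omega_{n-\ell}\leqslant\frac Cb\omega_n.
\]
So \eqref{J} gives $\mathbb E|J|\leqslant C\Lambda\lambda b^{-2}\tau^{-6b}\mathcal E$. Also $\Lambda\leqslant2\mu\tau^{-\beta}$ and $\mathbb E\sum_{k\leqslant0}\chi_k\leqslant2e^{-\lambda N}/\lambda$. Taking expectations in \eqref{trunc} and applying Lemma~\ref{lem:coer}, we arrive at
\[
c\,b\mu\tau^{2b}\mathcal E\leqslant\frac{C\Delta}\lambda e^{-\lambda N}+C\mu\lambda b^{-2}\tau^{-\beta-6b}\mathcal E.
\]
Note that $\beta+8b=2-\beta$. So the last term is at most half of the left side if $\lambda$ is a small absolute multiple of
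\[
b^3(1-\theta)^{2-\beta}=b^3(\mu/\Lambda)^{1+2C_0\alpha}.
\]
This $\lambda$ also satisfies $\lambda\leqslant\tau/2$ and $\lambda\leqslant b\tau^{2b}$, and \eqref{rate} follows.\qed
\end{proof}

\begin{remark}\label{rem:up}
For $\alpha\geqslant1$, \eqref{rate} gives $1/\lambda\leqslant(C\kappa)^{C\alpha}$. If the asymmetry is at most $1/\ln(e\kappa)$, running the method with that value of $\alpha$ gives $1/\lambda=O(\kappa\ln^5(e\kappa))$. So the rate of \cite{Source,CST} survives, up to logarithms, for all such reference operators. These include all gradients and, for small $\gamma$, the operators of Theorem~\ref{th:prox}(b).
\end{remark}

\section{Lower Bounds for Methods That Know the Reference Operator}\label{sec:low}

In this section a method knows $X$, $h$ and all constants. It may use randomness and unlimited computation. It learns about $g$ only by evaluating it at points of $X$, and it outputs a point of $X$.

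\begin{theorem}\label{th:low}
There is an absolute constant $C_2\geqslant2$ with the following property. Let $0<\vartheta\leqslant1/2$, let $m,N\geqslant1$ be integers, and put
\[
\alpha=C_2/\vartheta,\qquad L=C_2/\vartheta^2,\qquad\mu=\vartheta2^{-\vartheta m}/2,\qquad s=2^{-m}.
\]
In some finite dimension there are a polytope $X$, a point $x_0\in X$, a Lipschitz monotone operator $h$ and a finite family of operators $g$ that satisfy \eqref{asym}--\eqref{mon} and have $\Delta=1$. For every method that makes at most $N$ evaluations, there is a member of the family for which the output $\hat x$ satisfies, with probability at least $1/2$,
\[
\rho(\hat x,x_*)\geqslant\frac{\vartheta s}{60}\cdot\frac\Delta\mu\,e^{-2sN}.
\]
\end{theorem}

As usual for randomized lower bounds \cite{WS}, we hide a chain of coordinates that can be discovered only one at a time. The difficulty is to find one operator $h$ relative to which all the possible chains are smooth, while the term $\mu h$ damps their solutions only over $2^m$ coordinates.

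Take a complete $B$-ary tree with levels $0,\dots,T-1$, where $T=N+2+2^m$. The integer $B$ and a number $\delta>0$ are chosen later. Coordinates are indexed by the nodes. Let $X$ consist of the nonnegative vectors whose coordinates sum to at most $1$ on each level, and let $x_0=0$.

For $0\leqslant i<m$, let $(H_ix)_a$ be the largest coordinate of $x$ among the descendants of $a$ at distance $2^i$, or $0$ if there are none. Put $H_m=0$. With $r_i=2^{-(1-\vartheta)i}$ and $e(x)_a=\min\{x_a,\delta\}$, define on the whole space
\[
h(x)=e(x)+\sum_{i=0}^mr_i(x-H_ix).
\]
Each $H_i$ is nonexpansive. So $h$ is monotone and $\rho(x,y)\geqslant r_m|x-y|^2$.

For a path $\pi=(\pi_0,\dots,\pi_{T-1})$ from the root to a leaf, let $g_\pi=\mu h+E_\pi$, where
\begin{equation}\label{E}
E_\pi(x)=e(x)+\sum_{k=0}^{T-1}\bigl(\psi(x_{\pi_k})-\psi(x_{\pi_{k-1}})\bigr)\mathbf 1_{\pi_k}.
\end{equation}
Here $\psi(t)=\max\{t-\delta,0\}$, $\mathbf 1_a$ is a coordinate vector, and $\psi(x_{\pi_{-1}})$ stands for $1$. On the coordinates of the path, $E_\pi$ is the identity minus a nonexpansive map. On the other coordinates it equals $e$. So $E_\pi$ is monotone, and $g_\pi$ satisfies \eqref{mon}.

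To check \eqref{asym} and \eqref{smooth} we use Lemma~\ref{lem:jac}. Fix $x$ whose coordinates are distinct and different from $\delta$. Let $\sigma_i(a)$ be the descendant at which the maximum in $(H_ix)_a$ is attained; it is undefined if there is none or if $i=m$. The maps $\sigma_i$ are injective. The matrix $M_i=\nabla H_i(x)$ acts by $(M_iu)_a=u_{\sigma_i(a)}$, with value $0$ where $\sigma_i$ is undefined. Put
\begin{equation}\label{normi}
\|u\|_i^2=2\ip{(I-M_i)u}u=|u-M_iu|^2+\sum_{a\notin\operatorname{range}\sigma_i}u_a^2.
\end{equation}
Since $M_i^\top$ is a contraction, also $|u-M_i^\top u|\leqslant\|u\|_i$. With the coordinate projection $P=\nabla e(x)$, we have
\[
|u|_x^2:=\ip{\nabla h(x)u}u=|Pu|^2+\frac12\sum_{i=0}^mr_i\|u\|_i^2.
\]

\begin{lemma}\label{lem:sector}
$|\ip{\nabla h(x)u}v|\leqslant C\vartheta^{-1}(|u|_x^2+|v|_x^2)$ for all $u,v$.
\end{lemma}

\begin{proof}
For $i<m$ we use the identity
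\begin{equation}\label{double}
2(I-M_i)-(I-M_{i+1})=(I-M_i)^2+(M_{i+1}-M_i^2).
\end{equation}
The first matrix on the right satisfies $|\ip{(I-M_i)^2u}v|\leqslant\|u\|_i\|v\|_i$. We claim that
\begin{equation}\label{defect}
|\ip{(M_{i+1}-M_i^2)u}v|\leqslant(2\|u\|_i+\|u\|_{i+1})(2\|v\|_i+\|v\|_{i+1}).
\end{equation}
This is clear for $i+1=m$, because $\|u\|_m\geqslant|u|$.

Let $i+1<m$. For a node $a$ with descendants at distance $2^{i+1}$, put $a_1=\sigma_i(a)$, $a_2=\sigma_i(a_1)$ and $a_2'=\sigma_{i+1}(a)$. Let $a_1'$ be the ancestor of $a_2'$ at distance $2^i$; then $\sigma_i(a_1')=a_2'$. The nonzero rows of $M_{i+1}-M_i^2$ correspond to the set $\mathcal A$ of those $a$ with $a_2\ne a_2'$.

For $a\in\mathcal A$ we have $a_1'\ne a_1$, so $a_1'\notin\operatorname{range}\sigma_i$. Also $a_2\notin\operatorname{range}\sigma_{i+1}$. Each of $a_1',a_2,a_2'$ determines $a$. Hence, in the norm of $\ell_2(\mathcal A)$, \eqref{normi} gives
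\begin{gather*}
\|u_{a_2}\|\leqslant\|u\|_{i+1},\qquad\|u_{a_2'}\|\leqslant\|u_{a_1'}\|+\|u_{a_1'}-u_{a_2'}\|\leqslant2\|u\|_i,\\
\|v_a\|\leqslant\|v_{a_2'}\|+\|v_a-v_{a_2'}\|\leqslant2\|v\|_i+\|v\|_{i+1}.
\end{gather*}
This proves \eqref{defect}.

Put $t_i=\ip{(I-M_i)u}v$ and $n_i=\|u\|_i^2+\|v\|_i^2$. By \eqref{double} and \eqref{defect}, $|2t_i-t_{i+1}|\leqslant C(n_i+n_{i+1})$, while $|t_m|\leqslant n_m$. Thus $|t_i|\leqslant C\sum_{l\geqslant i}2^{i-l}n_l$, and
\[
\sum_ir_i|t_i|\leqslant C\sum_l2^{-l}n_l\sum_{i\leqslant l}2^{\vartheta i}\leqslant\frac C\vartheta\sum_lr_ln_l.
\]
Adding $|\ip{Pu}v|\leqslant|Pu|\,|Pv|$ completes the proof.\qed
\end{proof}

Write $u^\pi=(u_{\pi_k})_{k<T}$ for the restriction of $u$ to the path. Let $Z$ be the shift $(Zz)_k=z_{k+1}$ on $\mathbb R^T$, with zeros beyond the last coordinate, and let $Z_i=Z^{2^i}$. Put
\[
[u]_i^2=2\ip{(I-Z_i)u^\pi}{u^\pi},\qquad Q(u)=\sum_{i<m}2^{-i}[u]_i^2+2^{-m}|u|^2.
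\]
Both $|(I-Z_i)u^\pi|$ and $|(I-Z_i^\top)u^\pi|$ are at most $[u]_i$. The identity
\[
I-Z=\sum_{i<m}2^{-i-1}(I-Z_i)^2+2^{-m}(I-Z_m)
\]
therefore gives
\begin{equation}\label{chain}
|\ip{u^\pi}{(I-Z)v^\pi}|\leqslant Q(u)+Q(v),\qquad|(I-Z)v^\pi|^2\leqslant Q(v).
\end{equation}

\begin{lemma}\label{lem:path}
$Q(u)\leqslant C\vartheta^{-2}|u|_x^2$ for every path $\pi$ and every $u$.
\end{lemma}

\begin{proof}
Fix $i<m$. We have
\[
[u]_i^2=\sum_{k<T}(u^\pi_k-u^\pi_{k+2^i})^2+\sum_{k<2^i}(u^\pi_k)^2.
\]
Let $O$ be the set of $k$ for which $\sigma_i(\pi_k)$ is defined and lies off the path. All the terms above occur in \eqref{normi}, except those of the first sum with $k\in O$. For such $k$ we have $\pi_{k+2^i}\notin\operatorname{range}\sigma_i$. Inserting $u_{\sigma_i(\pi_k)}$ into these differences, we get
\begin{equation}\label{off}
[u]_i^2\leqslant3\|u\|_i^2+3\sum_{k\in O}u_{\sigma_i(\pi_k)}^2.
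\end{equation}

For $k\in O$, start a random walk at $a_i=\sigma_i(\pi_k)$. For $l=i,\dots,m-1$, toss a fair coin to choose between $a_{l+1}=a_l$ and $a_{l+1}=\sigma_l(a_l)$. The walk stops if the chosen node is undefined. By telescoping,
\[
|u_{a_i}|\leqslant\sum_{l=i}^m|(u-M_lu)_{a_l}|,
\]
where the terms after the walk has stopped are zero.

For a given $l$, the node $a_l$ determines $k$ and all $l-i$ coins. Indeed, the last ancestor of $a_l$ on the path has its level in $[k,k+2^i)$, and the level of $a_l$ is congruent to $k$ modulo $2^i$. These two facts determine $k$. The coins are then read from the binary expansion of the difference between the levels of $a_l$ and $a_i$. Hence $\sum_{k\in O}\mathbb P(a_l=a)\leqslant2^{i-l}$ for every node $a$.

Minkowski's inequality now gives
\[
\Bigl(\sum_{k\in O}u_{\sigma_i(\pi_k)}^2\Bigr)^{1/2}\leqslant\sum_{l=i}^m2^{(i-l)/2}\|u\|_l.
\]
By \eqref{off} and the Cauchy--Schwarz inequality,
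\[
2^{-i}[u]_i^2\leqslant C\Bigl(\sum_{l\geqslant i}2^{-\vartheta l}\Bigr)\sum_lr_l\|u\|_l^2\leqslant\frac C\vartheta\,2^{-\vartheta i}|u|_x^2.
\]
Sum over $i$ and add $2^{-m}|u|^2\leqslant|u|_x^2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:low}]
\emph{The constants.} From \eqref{E},
\[
\ip{\nabla E_\pi(x)u}v=\ip{Pu}v+\ip{(u-Pu)^\pi}{(I-Z)v^\pi}.
\]
By \eqref{chain} and Lemma~\ref{lem:path}, this is at most $C\vartheta^{-2}(|u|_x^2+|v|_x^2)$ in absolute value. Since $\mu\leqslant1$, Lemmas~\ref{lem:sector} and~\ref{lem:jac} give \eqref{asym} and \eqref{smooth} for a suitable $C_2$. Also $g_\pi(0)=-\mathbf 1_{\pi_0}$, so $\Delta=1$.

\emph{The solution.} Let $x$ vanish off the path, with $x^\pi=z\in[0,1]^T$, and put $z_k=0$ for $k\geqslant T$. Then $x\in X$, and $g_\pi(x)$ vanishes off the path. It vanishes on the path if
\[
\Bigl(1+\mu\sum_{i\leqslant m}r_i\Bigr)z_k+\mu\min\{z_k,\delta\}=\psi(z_{k-1})+\mu\sum_{i<m}r_iz_{k+2^i},\qquad0\leqslant k<T,
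\]
where $\psi(z_{-1})$ stands for $1$. Solving each equation for $z_k$ defines a continuous map of $[0,1]^T$ into itself. By Brouwer's theorem it has a fixed point $z$. This gives the solution $x_*$, which is unique by strong monotonicity.

Put $z_{-1}=1$, and for $0\leqslant k<T$ define
\[
(\mathcal Lf)_k=f_k-f_{k-1}+\mu\sum_{i<m}r_i(f_k-f_{k+2^i})+\mu r_mf_k.
\]
The equations for $z$ give $\mathcal Lz\geqslant-2\delta$. For $f_k=e^{-s(k+1)}-e^{-s(T+1)}$,
\[
(\mathcal Lf)_k\leqslant se^{-s(k+1)}\Bigl(-1+\mu\sum_{i\leqslant m}2^{\vartheta i}\Bigr)\leqslant0,
\]
because $\sum_{i\leqslant m}2^{\vartheta i}\leqslant2^{1+\vartheta m}/\vartheta=1/\mu$.

We have $z_k\geqslant f_k$ for $k=-1$ and for $k\geqslant T$. If $z-f$ has a negative minimum at some $k$, then $-2\delta\leqslant(\mathcal L(z-f))_k\leqslant\mu r_m(z_k-f_k)$. So in all cases $z\geqslant f-2\delta/(\mu r_m)$. By the choice of $T$, $f_{N+1}\geqslant(1-e^{-1})e^{-s(N+2)}$. We can therefore fix $\delta>0$, independently of $B$, such that
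\begin{equation}\label{deep}
z_{N+1}-\delta\geqslant\tfrac12e^{-s(N+2)}.
\end{equation}

\emph{The information.} Choose $\pi$ uniformly at random. We may assume that the method makes exactly $N$ queries $x^1,\dots,x^N$, and we denote its output by $x^{N+1}$. Consider a modified run in which the answer to the $t$th query omits the terms of \eqref{E} with $k>t$. In that run $x^t$ depends only on $\pi_0,\dots,\pi_{t-1}$ and on the random bits of the method.

Given these, for $j\geqslant t$ the node $\pi_j$ is uniform among $B^{j-t+1}$ nodes. At most $1/\delta$ of them carry a coordinate of $x^t$ greater than $\delta$. So, except with probability $2(N+1)/(\delta B)$,
\[
x^t_{\pi_j}\leqslant\delta\qquad\text{for all }t\leqslant N+1\text{ and }j\geqslant t.
\]
On this event all the omitted terms are zero, and the modified run coincides with the true one. Take $B\geqslant4(N+1)/\delta$. By \eqref{deep}, with probability at least $1/2$,
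\[
\rho(\hat x,x_*)\geqslant\frac{r_m}4e^{-2s(N+2)}\geqslant\frac{\vartheta s}{60\mu}e^{-2sN},
\]
where we used $\mu r_m=\vartheta s/2$ and $s\leqslant1/2$. By averaging, the same holds for some fixed $\pi$.\qed
\end{proof}

We now compare the two bounds. Consider all problems, in all dimensions, that satisfy \eqref{asym}--\eqref{mon} with $L/\mu\leqslant\kappa$. Let $\mathcal T(\kappa,\alpha)$ be the infimum of the numbers $t>0$ with the following property. There is a constant $A=A(\kappa,\alpha,t)$ such that, for each $N$, some method with $N$ evaluations achieves $\rho(\hat x,x_*)\leqslant A(\Delta/\mu)e^{-N/t}$ with probability at least $2/3$ on each of these problems. Up to the factor $\ln10$, this is the optimal number of evaluations per digit.

\begin{corollary}\label{cor}
If $\alpha\geqslant2C_2$ and $\kappa\geqslant2\alpha^3$, then
\[
\frac14\Bigl(\frac\kappa{\alpha^3}\Bigr)^{\alpha/C_2}\leqslant\mathcal T(\kappa,\alpha)\leqslant(C\kappa)^{C\alpha}.
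\]
In particular, $\mathcal T(\kappa,\alpha)=\kappa^{\Theta(\alpha)}$ for large $\alpha$ and $\kappa\geqslant\alpha^4$. For large $\kappa$, $\sup_\alpha\mathcal T(\kappa,\alpha)\geqslant\exp(c\kappa^{1/3})$.
\end{corollary}

\begin{proof}
The upper bound is in Remark~\ref{rem:up}. For the lower bound, apply Theorem~\ref{th:low} with $\vartheta=C_2/\alpha$ and $m=\lfloor\vartheta^{-1}\log_2(\kappa/\alpha^3)\rfloor$. Then $L/\mu\leqslant\alpha^32^{\vartheta m}\leqslant\kappa$. Letting $N\to\infty$ gives $\mathcal T\geqslant2^{m-1}$. For the last claim take $\alpha=(\kappa/2)^{1/3}$.\qed
\end{proof}

\begin{remark}\label{rem:three}
Even under the stronger condition \eqref{three}, with the extended $V$, the estimate $O(\kappa\ln(1/\varepsilon))$ fails for reference operators of bounded asymmetry. Take $\vartheta=1/2$, so that $\mu=r_m/4$ and $s=16\mu^2$. We check that $g_\pi$ satisfies \eqref{three} with an absolute constant $L$.

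Put $u=y-z$, $v=x-z$ and $u'=e(y)-e(z)$. Then
\[
\ip{g_\pi(y)-g_\pi(z)}v=\mu\ip{h(y)-h(z)}v+\ip{u'}v+\ip{(u-u')^\pi}{(I-Z)v^\pi}.
\]
Each of the three terms is at most $C(V(x,z)+V(z,y))$. For the first, $h$ is $C$-Lipschitz, $V(x,z)\geqslant r_m|v|^2/2$ and $V(z,y)\geqslant r_m|u|^2/2$. For the second, apply \eqref{ident} to the gradient $e$ and use $V_e\leqslant V$. For the third, $e$ is the gradient of a $1$-smooth convex function, so $|u'|^2\leqslant2V_e(z,y)$. Integrating Lemma~\ref{lem:path} along almost all segments, and using continuity, gives $Q(u)\leqslant CV(z,y)$ and $Q(v)\leqslant CV(x,z)$. Now \eqref{chain} applies.

By Theorem~\ref{th:low}, this class requires $\Omega(\kappa^2)$ evaluations per digit.
\end{remark}

\section*{Conclusion}

Relative smoothness and relative strong monotonicity give dimension-free linear convergence for every reference operator of bounded asymmetry, including operators that no prox-function can replace. The cost is a power of the condition number whose exponent is at most $1+O(\alpha)$. For large $\alpha$ and $\kappa\geqslant\alpha^4$, this order of the exponent is optimal.

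The absolute constants in the two exponents do not match, and we have not proved that an exponent above $1$ is necessary for small $\alpha$. Under the stronger condition \eqref{three} our lower bound is only quadratic in $\kappa$. The method stores all past values of $h$, solves its auxiliary problems exactly, and needs $L$, $\mu$ and $\alpha$. An adaptive version in the spirit of \cite{Source} remains to be found.

\end{document}
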